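\documentclass[a4paper,11pt]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[a4paper,lmargin={3cm},rmargin={2cm},tmargin={2.5cm},bmargin={2.5cm}]{geometry}

\title{A short convergence proof for the Proximal Alternating Minimization Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} Bitterlich, Bo\c{t}, Csetnek and Wanka proved that their Proximal Alternating Minimization Algorithm (Proximal AMA), which allows smooth summands and variable metrics, converges weakly to a saddle point of the Lagrangian in real Hilbert spaces. We give a short and elementary proof of this theorem. The energy estimate is the sum of two relations: one monotonicity inequality for both primal blocks, and the square of the multiplier update. The proof has no case distinctions, and it needs neither the Baillon--Haddad Theorem, nor conjugate functions, nor maximal monotonicity. It also works under somewhat weaker hypotheses on the metrics and the stepsizes.\vspace{1ex}

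\noindent\textbf{Key Words.} Proximal AMA, saddle points, variable metrics, Fej\'er monotonicity, weak convergence\vspace{1ex}

\noindent\textbf{AMS subject classification.} 47H05, 65K05, 90C25

\section{Introduction and preliminaries}\label{sec1}

Proximal AMA was introduced by Bitterlich, Bo\c{t}, Csetnek and Wanka (see \cite{bbcw}) as an extension of Tseng's Alternating Minimization Algorithm (AMA, see \cite{tseng}). It addresses the problem
\begin{align}\label{problem}
&\min_{x\in\HH,\,z\in\GG} f(x)+h_1(x)+g(z)+h_2(z),\\
&\quad\text{s.t. } Ax+Bz=b.\nonumber
\end{align}
Throughout the paper, $\HH$, $\GG$ and $\KK$ are real Hilbert spaces. The functions $f:\HH\to\R\cup\{+\infty\}$ and $g:\GG\to\R\cup\{+\infty\}$ are proper, convex and lower semicontinuous, and $f$ is $\gamma$-strongly convex for some $\gamma>0$, that is, $f-\frac{\gamma}{2}\|\cdot\|^2$ is convex. The functions $h_1:\HH\to\R$ and $h_2:\GG\to\R$ are convex and Fr\'echet differentiable, and their gradients are Lipschitz continuous with constants $L_1\geq0$ and $L_2\geq0$. The operators $A:\HH\to\KK$ and $B:\GG\to\KK$ are linear and continuous, $A\neq0$, and $b\in\KK$.

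A saddle point of the Lagrangian
\[
L(x,z,p)=f(x)+h_1(x)+g(z)+h_2(z)+\langle p,b-Ax-Bz\rangle
\]
is a triple $(x^*,z^*,p^*)$ such that
\[
L(x^*,z^*,p)\leq L(x^*,z^*,p^*)\leq L(x,z,p^*)\quad\forall(x,z,p)\in\HH\times\GG\times\KK.
\]
With the operator notation recalled at the end of this section, the method is the following.

\begin{algorithm}\label{alg}(Proximal AMA) Fix metrics $(M_1^k)_{k\geq0}\subseteq\mathcal S_+(\HH)$ and $(M_2^k)_{k\geq0}\subseteq\mathcal S_+(\GG)$, positive stepsizes $(c_k)_{k\geq0}$ and a starting point $(x^0,z^0,p^0)\in\HH\times\GG\times\KK$. For $k\geq0$ compute
\begin{align}
x^{k+1}&=\argmin_{x\in\HH}\Big\{f(x)-\langle p^k,Ax\rangle+\langle x-x^k,\nabla h_1(x^k)\rangle+\frac12\|x-x^k\|^2_{M_1^k}\Big\},\label{x-update}\\
z^{k+1}&\in\argmin_{z\in\GG}\Big\{g(z)-\langle p^k,Bz\rangle+\frac{c_k}{2}\|Ax^{k+1}+Bz-b\|^2\nonumber\\
&\hspace{4cm}+\langle z-z^k,\nabla h_2(z^k)\rangle+\frac12\|z-z^k\|^2_{M_2^k}\Big\},\label{z-update}\\
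p^{k+1}&=p^k+c_k(b-Ax^{k+1}-Bz^{k+1}).\label{p-update}
\end{align}
\end{algorithm}

Our subject is the main result of \cite{bbcw}, which is Theorem 8 there.

\begin{theorem}\label{th-old}
Suppose that $L$ has a saddle point and that $(c_k)_{k\geq0}$ is monotonically decreasing, with
\begin{equation}\label{stepsize}
\epsilon\leq c_k\leq\frac{2\gamma}{\|A\|^2}-\epsilon\quad\forall k\geq0
\end{equation}
for some $\epsilon\in\big(0,\frac{\gamma}{\|A\|^2}\big)$. Let $M_i^k\succcurlyeq\frac{L_i}{2}\Id$ and $M_i^k\succcurlyeq M_i^{k+1}$ for $i=1,2$ and all $k\geq0$. Suppose further that at least one of the following holds:
\begin{enumerate}
\item[(i)] $M_2^k-\frac{L_2}{2}\Id\in\mathcal P_\alpha(\GG)$ for some $\alpha>0$ and all $k\geq0$;
\item[(ii)] $B^*B\in\mathcal P_\beta(\GG)$ for some $\beta>0$.
\end{enumerate}
Then the iterates $(x^k,z^k,p^k)_{k\geq0}$ of Algorithm \ref{alg} converge weakly to a saddle point of $L$.
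\end{theorem}

The proof in \cite{bbcw} takes several pages. It derives an energy estimate from the Baillon--Haddad Theorem, in four versions according to which of $L_1$ and $L_2$ vanish. It then identifies the weak cluster points by means of the closedness of the graph of $\partial f$ and the maximal monotonicity of $\partial(g+h_2)^*$, and it treats (i) and (ii) separately.

In this paper we prove Theorem \ref{th-old} by one short argument, which uses none of these tools. The starting point is that the $x$-step sees the multiplier $p^k$, whereas the $z$-step sees $p^{k+1}$. If we write \eqref{p-update} with $p^k$ and $x^{k+1}$ on one side and with $p^{k+1}$ and $z^{k+1}$ on the other, then squaring produces exactly the inner products that have to be cancelled. Weak cluster points are then shown to be saddle points directly from the definition.

We know of no proof of the full Theorem \ref{th-old} other than the one in \cite{bbcw}. The closest earlier result is due to Pong \cite[Theorem 1]{pong}. It concerns finite dimensional spaces, with $h_1=0$, $h_2=0$, $M_1^k=0$ and constant $c_k$ and $M_2^k$, and it allows a relaxed multiplier step. A continuous time counterpart of Algorithm \ref{alg} is studied in \cite{bcw}, and related results for proximal versions of ADMM can be found in \cite{bbc,zwz}. Our proof keeps the classical outline due to Opial \cite{opial}, which was adapted to variable metrics by Combettes and V\~u \cite{cv}. Section \ref{sec3} records the origin of the other ingredients.

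We close this section with notation and with the basic facts on which the proof rests (see \cite{baco}). The set of continuous linear self-adjoint positive semidefinite operators on $\HH$ is denoted by $\mathcal S_+(\HH)$. We write $M\succcurlyeq M'$ if $M-M'\in\mathcal S_+(\HH)$, and we put $\mathcal P_\alpha(\HH)=\{M\in\mathcal S_+(\HH):M\succcurlyeq\alpha\Id\}$. Every $M\in\mathcal S_+(\HH)$ induces the seminorm $\|x\|_M=\sqrt{\langle x,Mx\rangle}$, and the Cauchy--Schwarz inequality for this seminorm gives
\begin{equation}\label{cs}
\|Mx\|^2\leq\|M\|\,\|x\|_M^2.
\end{equation}

Let $\varphi$ be proper, convex and lower semicontinuous, with subdifferential $\partial\varphi(x)=\{\xi:\varphi(y)\geq\varphi(x)+\langle\xi,y-x\rangle\ \forall y\}$. Then $\varphi$ is weakly lower semicontinuous. If $x$ minimizes $\varphi+\psi$, where $\psi$ is convex and differentiable, then $-\nabla\psi(x)\in\partial\varphi(x)$. If $\varphi-\frac{\mu}{2}\|\cdot\|^2$ is convex for some $\mu\geq0$, then
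\begin{equation}\label{mon}
\langle\xi-\xi',x-x'\rangle\geq\mu\|x-x'\|^2\quad\forall\xi\in\partial\varphi(x),\ \xi'\in\partial\varphi(x'),
\end{equation}
and for $\mu>0$ the function $\varphi$ has exactly one minimizer. Finally, convexity and the descent lemma give
\begin{equation}\label{descent}
0\leq h_i(y')-h_i(y)-\langle\nabla h_i(y),y'-y\rangle\leq\frac{L_i}{2}\|y'-y\|^2\quad\forall y,y',\quad i=1,2.
\end{equation}

\section{The convergence of Proximal AMA}\label{sec2}

We treat the two primal blocks as one variable $u=(x,z)\in\HH\times\GG$ and put
\begin{gather*}
\varphi(u)=f(x)+g(z),\qquad h(u)=h_1(x)+h_2(z),\\
M^k=\diag(M_1^k,M_2^k),\qquad\Lambda=\diag(L_1\Id,L_2\Id),
\end{gather*}
so that $\partial\varphi(u)=\partial f(x)\times\partial g(z)$. By definition, $(u^*,p^*)$ is a saddle point of $L$ if and only if $Ax^*+Bz^*=b$ and $u^*$ minimizes $L(\cdot,p^*)$. In this case
\begin{equation}\label{oc-saddle}
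(A^*p^*,B^*p^*)-\nabla h(u^*)\in\partial\varphi(u^*).
\end{equation}
In view of \eqref{p-update}, the optimality conditions for \eqref{x-update} and \eqref{z-update} take the similar form
\begin{equation}\label{oc-alg}
(A^*p^k,B^*p^{k+1})-\nabla h(u^k)-M^k\Delta^k\in\partial\varphi(u^{k+1}),\quad\text{where }\Delta^k:=u^{k+1}-u^k.
\end{equation}

The gradient steps are controlled by a known three-point inequality (see \cite[Lemma 3.2]{zwz}), which we obtain directly from \eqref{descent}.

\begin{lemma}\label{lem}
For all $u,u^+,v\in\HH\times\GG$ we have
$\langle\nabla h(v)-\nabla h(u),u^+-v\rangle\leq\frac14\|u^+-u\|_\Lambda^2$.
\end{lemma}

\begin{proof}
Put $d=\frac12(u^+-u)$. By \eqref{descent},
\begin{align*}
h(v)+\langle\nabla h(v),u+d-v\rangle&\leq h(u+d)\leq h(u)+\langle\nabla h(u),d\rangle+\tfrac12\|d\|_\Lambda^2,\\
h(u)+\langle\nabla h(u),v-d-u\rangle&\leq h(v-d)\leq h(v)-\langle\nabla h(v),d\rangle+\tfrac12\|d\|_\Lambda^2.
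\end{align*}
Adding the two lines gives $\langle\nabla h(v)-\nabla h(u),u+2d-v\rangle\leq\|d\|_\Lambda^2$.
\end{proof}

We state the convergence result under the hypotheses that the proof actually uses.

\begin{theorem}\label{th-main}
Suppose that $L$ has a saddle point, that \eqref{stepsize} holds for some $\epsilon>0$, and that there is $\alpha\in(0,1]$ such that for all $k\geq0$:
\begin{enumerate}
\item[(a)] $M_i^k\succcurlyeq\frac{L_i}{2}\Id$ and $c_kM_i^k\succcurlyeq c_{k+1}M_i^{k+1}$ for $i=1,2$;
\item[(b)] $M_2^k-\frac{L_2}{2}\Id+B^*B\in\mathcal P_\alpha(\GG)$.
\end{enumerate}
Then the iterates of Algorithm \ref{alg} are well defined and converge weakly to a saddle point of $L$. Moreover, $(x^k)_{k\geq0}$ and $(Bz^k)_{k\geq0}$ converge strongly.
\end{theorem}

This contains Theorem \ref{th-old}. Indeed, its hypotheses give $c_kM_i^k\succcurlyeq c_{k+1}M_i^k\succcurlyeq c_{k+1}M_i^{k+1}$. Since $M_2^k-\frac{L_2}{2}\Id$ and $B^*B$ are both positive semidefinite, each of (i) and (ii) implies (b).

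\begin{proof}
The objectives in \eqref{x-update} and, by (b), in \eqref{z-update} are strongly convex, so the iterates $w^k:=(u^k,p^k)$ are well defined. Consider the positive semidefinite operators
\[
W^k=\diag(c_kM^k,\Id),\qquad N^k=M^k-\tfrac12\Lambda,\qquad Q=\diag(\Id,B^*B).
\]
By (a) and (b),
\begin{equation}\label{hyp}
W^k\succcurlyeq W^{k+1}\qquad\text{and}\qquad M^k+Q\succcurlyeq N^k+Q\succcurlyeq\alpha\Id.
\end{equation}

\noindent\emph{Step 1: the energy estimate.} Let $w^*=(u^*,p^*)$ be any saddle point. A hat denotes the deviation from it, for instance $\hat u^k=u^k-u^*$. Put
\[
s_k=\langle\hat p^k,A\hat x^{k+1}\rangle+\langle\hat p^{k+1},B\hat z^{k+1}\rangle.
\]
We apply \eqref{mon}, block by block, to \eqref{oc-alg} and \eqref{oc-saddle} and obtain
\[
\gamma\|\hat x^{k+1}\|^2+\langle M^k\Delta^k,\hat u^{k+1}\rangle\leq s_k+\langle\nabla h(u^*)-\nabla h(u^k),\hat u^{k+1}\rangle\leq s_k+\tfrac14\|\Delta^k\|_\Lambda^2,
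\]
where the last step is Lemma \ref{lem}. Since $2\langle M^k\Delta^k,\hat u^{k+1}\rangle=\|\hat u^{k+1}\|^2_{M^k}+\|\Delta^k\|^2_{M^k}-\|\hat u^k\|^2_{M^k}$, this says that
\begin{equation}\label{primal}
\|\hat u^{k+1}\|^2_{M^k}+\|\Delta^k\|^2_{N^k}+2\gamma\|\hat x^{k+1}\|^2\leq\|\hat u^k\|^2_{M^k}+2s_k.
\end{equation}
Next, \eqref{p-update} can be written as $\hat p^{k+1}+c_kB\hat z^{k+1}=\hat p^k-c_kA\hat x^{k+1}$. Taking squared norms gives
\begin{equation}\label{dual}
\|\hat p^{k+1}\|^2+c_k^2\|B\hat z^{k+1}\|^2=\|\hat p^k\|^2+c_k^2\|A\hat x^{k+1}\|^2-2c_ks_k.
\end{equation}
Add $c_k$ times \eqref{primal} to \eqref{dual}, so that $s_k$ cancels. Using $W^k\succcurlyeq W^{k+1}$ and the bound $c_k(2\gamma-c_k\|A\|^2)\geq\epsilon^2\|A\|^2$ from \eqref{stepsize}, we get, with $\delta=\min\{\epsilon,\epsilon^2,\epsilon^2\|A\|^2\}>0$,
\begin{equation}\label{energy}
\|\hat w^{k+1}\|^2_{W^{k+1}}+\delta\big(\|\hat u^{k+1}\|_Q^2+\|\Delta^k\|^2_{N^k}\big)\leq\|\hat w^k\|^2_{W^k}.
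\end{equation}
Consequently, for every saddle point $w^*$,
\begin{equation}\label{limits}
\lim_{k\to+\infty}\|w^k-w^*\|^2_{W^k}\text{ exists in }\R,\qquad\|u^k-u^*\|_Q\to0,\qquad\|\Delta^k\|_{N^k}\to0.
\end{equation}
The second relation means that $x^k\to x^*$ and $Bz^k\to Bz^*$, and it implies $\|\Delta^k\|_Q\to0$. Hence, by \eqref{hyp} and $c_k\geq\epsilon$, the sequence $(w^k)_{k\geq0}$ is bounded and $\Delta^k\to0$. Moreover, $Ax^k+Bz^k\to b$, and so $p^{k+1}-p^k\to0$.

\medskip
\noindent\emph{Step 2: weak sequential cluster points are saddle points.} By \eqref{oc-alg} and the convexity of $h$, the vector
\[
r^k=\big(A^*(p^k-p^{k+1}),0\big)+\nabla h(u^{k+1})-\nabla h(u^k)-M^k\Delta^k
\]
is a subgradient of $L(\cdot,p^{k+1})$ at $u^{k+1}$. Thus, for every $u\in\HH\times\GG$,
\[
(\varphi+h)(u^{k+1})\leq L(u,p^{k+1})+\langle r^k,u^{k+1}-u\rangle+\langle p^{k+1},Ax^{k+1}+Bz^{k+1}-b\rangle.
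\]
We have $r^k\to0$, because $\nabla h$ is Lipschitz continuous and $\|M^k\|\leq\|W^0\|/\epsilon$. By Step 1, both inner products therefore tend to zero. If a subsequence of $(w^{k+1})_{k\geq0}$ converges weakly to $(\bar u,\bar p)$, then $A\bar x+B\bar z=b$, and weak lower semicontinuity gives
\[
L(\bar u,\bar p)=(\varphi+h)(\bar u)\leq L(u,\bar p)\quad\forall u\in\HH\times\GG.
\]
So $(\bar u,\bar p)$ is a saddle point.

\medskip
\noindent\emph{Step 3: there is only one such cluster point.} Let $w=(u,p)$ and $w'=(u',p')$ be two of them and put $d=w-w'$. The numbers $\|d\|^2_{W^k}$ decrease, hence converge, and \eqref{cs} gives
\[
\|W^kd-W^ld\|^2\leq\|W^0\|\big(\|d\|^2_{W^k}-\|d\|^2_{W^l}\big)\quad\forall l\geq k.
\]
Thus $W^kd$ converges strongly to some vector $e$. By Step 2, \eqref{limits} applies to both $w$ and $w'$. It follows that $\|u-u'\|_Q=0$ and that
\[
\|w^k-w'\|^2_{W^k}-\|w^k-w\|^2_{W^k}=\langle W^kd,2w^k-w-w'\rangle
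\]
has a limit. Along subsequences converging weakly to $w$ and to $w'$, this limit is $\langle e,d\rangle$ and $-\langle e,d\rangle$, respectively. Therefore, by \eqref{hyp},
\[
0=\langle e,d\rangle=\lim_{k\to+\infty}\|d\|^2_{W^k}\geq\epsilon\alpha\|u-u'\|^2+\|p-p'\|^2,
\]
and $w=w'$. The bounded sequence $(w^k)_{k\geq0}$ thus converges weakly, and its limit is a saddle point by Step 2.
\end{proof}

\begin{remark}
Theorem \ref{th-main} covers two situations that Theorem \ref{th-old} does not. First, for Tseng's AMA ($h_i=0$, $L_i=0$, $M_i^k=0$), condition (a) holds for all stepsizes, so these need not be monotone, in agreement with \cite{tseng}. Second, let $L_2=0$, $B\neq0$, $c_k\equiv c$ and $M_2^k=c(\|B\|^2\Id-B^*B)$, which turns \eqref{z-update} into a proximal step of $g$. Then (b) holds, since $M_2^k+B^*B\succcurlyeq\min\{c,1\}\|B\|^2\Id$. On the other hand, (i) fails, and so does (ii) if $B$ is not injective.
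\end{remark}

\section{Comparison with earlier proofs}\label{sec3}

We indicate what replaces each part of the proof in \cite{bbcw} and which ideas are borrowed.

\emph{The coupling of the blocks.} In \cite{bbcw} and \cite{pong} the coupling terms are expressed through $p^k$ and the constraint residual, and are then converted into norms one at a time. Identity \eqref{dual} disposes of them at once. It is the classical computation for the forward-backward method, of which AMA is a dual instance (see \cite{tseng}). Since it involves only \eqref{p-update}, it remains valid in the presence of metrics and smooth terms.

\emph{The smooth terms.} Lemma \ref{lem} replaces the Baillon--Haddad Theorem, two completions of squares and the four cases for $(L_1,L_2)$. The inequality is derived from cocoercivity in \cite[Lemma B.1]{valkonen} for a scalar $\Lambda$, and from cocoercivity and a regularization in \cite{zwz} for a semidefinite $\Lambda$. Our proof modifies the usual auxiliary point argument for cocoercivity (see \cite[Theorem 2.1.5]{nesterov}). We shift by half the step instead of by a multiple of a gradient difference, so that $\Lambda$ is never inverted.

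\emph{The passage to the limit.} Step 2 is a standard lower semicontinuity argument, applied to both blocks together. It replaces the closedness of the graph of $\partial f$, the passage to $(g+h_2)^*$ and the maximal monotonicity of its subdifferential. Step 3 is Opial's argument, as in \cite{cv,bbcw}. In place of the convergence theorem for monotone sequences of operators, it uses one inequality from the classical proof of that theorem (see \cite{rn}).

\emph{The alternatives (i) and (ii).} Both enter only through \eqref{hyp}, so they need no separate treatment. Conditions of type (b) appear in finite dimensions in \cite{pong,zwz}, and one is used in \cite{bcw} for the existence and uniqueness of trajectories.

\begin{remark}
The energy in \eqref{energy} contains the term $c_k\|x^k-x^*\|^2_{M_1^k}$, which is missing from inequality (19) in the arXiv version of \cite{bbcw}. That inequality needs the term. To see this, take $\HH=\GG=\KK=\R$, $f(x)=\frac12x^2$, $g=h_1=h_2=0$, $A=B=1$, $b=0$, $c_k=M_1^k=1$, $M_2^k=0$ and $(x^0,z^0,p^0)=(2,0,0)$. The saddle point is the origin, $(x^1,z^1,p^1)=(1,-1,0)$, and (19) would read $0\leq-3$. The slip is repaired by restoring the term and does not affect the validity of Theorem \ref{th-old}.
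\end{remark}

\section{Conclusions and further research}\label{sec4}

The convergence of Proximal AMA rests on the two relations \eqref{primal} and \eqref{dual}. Once they are added, weak lower semicontinuity and Opial's argument finish the proof, in the same way for all values of $L_1$ and $L_2$ and for both alternatives of Theorem \ref{th-old}.

Two questions are not treated here:

(1) Condition (b) cannot simply be dropped. For $\GG=\R$, $B=0$, $g=0$, $h_2(z)=\frac12z^2$ and $M_2^k=\frac12$ one has $z^{k+1}=-z^k$. However, \eqref{energy} holds without (b) whenever the iterates exist, and one may ask whether the multipliers still converge weakly, as they do in the setting of \cite{tseng}.

(2) The authors of \cite{bbcw} propose to study a relaxed multiplier update, with $\theta c_k$ in place of $c_k$ in \eqref{p-update}. A special case is settled in \cite{pong} for a range of values of $\theta$. It is natural to look for an equally short treatment in the present setting.

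\end{document}
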